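# What Is a Predictor Worth? Trading Affinity Predictions for Random Bids in Robust Reviewer Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust reviewer assignment predicts all paper-reviewer affinities, bounds the mean squared error of the predictions by some $\xi$, and maximizes worst-case welfare over the resulting ellipsoid. A simpler approach solicits random bids and sets all missing affinities to zero. We ask how many bids the second approach needs to match the guarantee of the first. We assume that bids reveal true affinities in $[0,1]$ and are drawn from the distribution under which error is measured. Suppose there are $K$ reviews to assign and $tK/\xi$ bids in expectation. The expected shortfall against every predictor is then $O(K/t)$. If partial assignments can always be completed, it falls to $O(K/(t\log t))$. For $\xi<1/4$, both rates are tight over the choice of instance and sampling distribution. For large completable venues with uniform sampling, equal demands and equal loads, we determine the exact worst-case ratio. The $1/(t\log t)$ rate follows from a tight bound on the weight lost when a fractional bipartite $b$-matching is oversampled by a factor $t$.

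**Keywords:** Peer Review · Maximin Optimization · Random Sparsification

## 1 Introduction

A large conference must assign reviewers while knowing very few of the affinities between its reviewers and its papers. Organizers can respond by collecting more data or by modeling the data they lack. Both cost effort, so it is useful to know how much of one replaces the other.

Cousins, Payan, and Zick [7] give the modeling approach a rigorous basis with *Reviewer Assignment under Uncertainty* (RAU). They validate an affinity predictor on sampled pairs, turn its average squared error into an ellipsoid of plausible affinity matrices, and maximize worst-case welfare over that ellipsoid. The maximin value is a *certificate*: whenever the ellipsoid contains the truth, this much welfare is guaranteed.

Setting missing values to zero also yields a certificate, because it never overestimates an affinity. The two certificates can therefore be compared directly. *How many random bids does zero-filling need to certify as much welfare as RAU does with a predictor of error $\xi$?*

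### 1.1 Our Contributions

We show that the natural unit is $1/\xi$ bids per review, whatever the size of the venue. Let $V$ be the RAU certificate, let $K$ be the number of reviews, and let $Z$ be the zero-filling certificate after $tK/\xi$ bids in expectation. We identify three regimes.

| Setting | Worst case of $\mathbb E Z$ | Bids to come within $\varepsilon K$ of $V$ |
|---|---|---|
| Arbitrary conflicts (Theorem 4) | $V-\Theta(K/t)$ | $\Theta\big(\frac{K}{\xi\varepsilon}\big)$ |
| Completable instances (Theorem 6) | $V-\Theta(K/(t\log t))$ | $\Theta\big(\frac{K}{\xi\varepsilon\log(1/\varepsilon)}\big)$ |
| Large completable venues, uniform sampling, demands $k$, loads $u$ (Theorem 10) | $(\rho_{k,u}(t)\pm o(1))V$ | $O\big(\frac K\xi\log\frac1\varepsilon\big)$ if $k=u=1$ |

The lower bounds in the first two rows assume $\xi<1/4$ and use non-uniform sampling. The function $\rho_{k,u}$ is the limiting matching density of a sparse random graph. We also give a comparison for distribution-free uncertainty sets of any shape (Proposition 5).

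Our main technical result is the second row. A linear programming argument gives the rate $1/t$, and the first row shows that this is optimal in general. Theorem 7 gains a logarithmic factor, and no more is possible. The gain comes from rare events. An alternating path of logarithmic length is seldom sampled in full, but when it is, it can carry far more than its fractional share.

All of these comparisons are with the welfare that RAU certifies. A good predictor may deliver more welfare than its error bound can prove.

### 1.2 Related Work

Lobo et al. [14] extend RAU to group fairness and give faster algorithms. Fiez et al. [9] study how to elicit more useful bids. We know of no earlier comparison between a robust certificate and a budget of bids. Lemma 2 links RAU to the caps on assignment probabilities that Jecmen et al. [12] introduced against manipulation.

The closest general result is due to Chen and Mišić [5]. They compare a linear program on $T$ sampled columns with a capped program on all columns, and obtain a gap of order $T^{-1/2}$. Sparsification by concentration likewise oversamples by $\varepsilon^{-2}$, times a logarithm, to lose an $\varepsilon$ fraction [4]. Our $1/t$ bound applies the sampling lemma of Clarkson [6] and Gärtner and Welzl [10]. Related arguments appear in scenario optimization [3] and streaming matching [1]. To our knowledge, Theorem 7 is the first bound of order $o(1/t)$ for arbitrary weighted fractional matchings.

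Nuti and Vondrák [15] show that the Karp–Sipser constant $0.544$ is the optimal contention resolution guarantee for matchings with vanishing entries. This is the case $k=u=t=1$ of the rounding step in Theorem 10. Our proof of that step uses the known principle that matching density is a local quantity [2].

## 2 Two Certificates for Reviewer Assignment

There is a set $P$ of $n$ papers and a set $R$ of $m$ reviewers, and $E=P\times R$. Paper $p$ needs $k_p\ge1$ reviewers, reviewer $r$ accepts at most $u_r\ge 1$ papers, and some pairs are conflicts. Put $K=\sum_pk_p$.

A *partial assignment* is a set of non-conflicting pairs with at most $k_p$ pairs at each $p$ and at most $u_r$ at each $r$. It is *valid* if it has $K$ pairs. Let $\mathcal A\neq\emptyset$ be the set of valid assignments and $\tilde{\mathcal A}$ its convex hull. A *fractional partial assignment* is a convex combination of partial assignments. By total unimodularity, both polytopes are described by the degree constraints and the bounds on single entries.

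Let $S^*\in[0,1]^E$ be the true affinities. We measure total welfare $\langle A,S^*\rangle$, which is $n$ times the welfare in [7], and write $\mathrm{OPT}(S)=\max_{A\in\mathcal A}\langle A,S\rangle$.

**The robust certificate.** Fix a distribution $D$ on $E$, a prediction $\hat S\in[0,1]^E$, and $\xi>0$. The ellipsoid of [7, Theorem 7], truncated to the unit cube, and its maximin value are
$$\mathcal S=\Big\{S\in[0,1]^E:\sum_eD_e(S_e-\hat S_e)^2\le\xi\Big\},\qquad V=\max_{x\in\tilde{\mathcal A}}\min_{S\in\mathcal S}\langle x,S\rangle .$$
We assume throughout that $S^*\in\mathcal S$. Since $V$ allows lotteries, it is at least the integral RAU optimum.

**The zero-filling certificate.** Draw a Poisson number of pairs, with mean $T$, independently from $D$, and observe their true affinities. The observed set $G$ contains each $e$ independently with probability $1-e^{-TD_e}$. Define
$$Z=\max_{A\in\mathcal A}\sum_{e\in A\cap G}S^*_e,\qquad t=\frac{\xi T}{K}.$$
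Computing $Z$ is an ordinary assignment problem. It does not involve $\hat S$, so our lower bounds on $\mathbb EZ$ hold against the most favorable prediction of error at most $\xi$, however it was obtained.

**Definition 1 (Completable Instance).** An instance is *completable* if every partial assignment is contained in a valid one.

This holds if each paper $p$ has at least $k_p+K/\min_ru_r$ non-conflicting reviewers, since a paper that is short can then always take another reviewer. It also holds when all demands equal one and there are no conflicts.

Our first result says that a robust certificate never needs much weight on a rarely sampled pair.

**Lemma 2 (Certificates Are Spread Out).** *There are $x\in\tilde{\mathcal A}$ and $0\le z\le x$ such that $\langle z,S^*\rangle\ge V$ and $z_e\le KD_e/\xi$ for all $e$. In particular, $TD_e\ge tz_e$.*

Proofs appear in the appendix.

## 3 Arbitrary Conflicts of Interest

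Consider a linear program $\max\{g\cdot x: Bx\le b,\ x\ge0\}$ with a bounded feasible region. Some of its variables are *optional* and are indexed by pairs. Let $\mathrm{LP}(G)$ omit the optional variables outside $G$, and assume that $\mathrm{LP}(\emptyset)$ is feasible. An optional variable $e$ *violates* a dual vector $\pi$ if $g_e>(B^{\mathsf T}\pi)_e$. We use the following form of the lemma in [6, 10].

**Lemma 3 (Sampling Lemma).** *Suppose that at every feasible point of the full program, the tight rows of $B$ have rank at most $d$ on the optional columns. Let $G$ contain each $e$ independently with probability $1-e^{-\lambda_e}$. Then optimal duals $\pi(G)$ of $\mathrm{LP}(G)$ can be chosen so that the set $U$ of variables violating $\pi(G)$ satisfies $\mathbb E\sum_{e\in U}\lambda_e\le d$.*

Applied to zero-filling, the lemma gives prices that exceed or equal the true affinities outside a set of small $D$-measure. By Lemma 2, that set contributes little to $V$.

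**Theorem 4 (Arbitrary Conflicts).** *On every instance, $\mathbb EZ\ge V-3K/t$. For every $t\ge1$ and $\xi<1/4$, there are an instance and a choice of $D,\hat S,S^*$ with $\mathbb EZ\le V-K/(45t)$.*

The same prices limit what any other shape of uncertainty set can certify.

**Proposition 5 (Uncertainty Sets of Any Shape).** *Consider a procedure that observes the affinities of $T_0$ independent draws from $D$ and outputs a set $\mathcal S'$. It may use any fixed side information. Suppose that for every true matrix in $[0,1]^E$, the output contains that matrix with probability at least $1-\delta$. If the procedure is run independently of $G$, then*
$$\Pr\Big[Z\ge\sup_{x\in\tilde{\mathcal A}}\inf_{S\in\mathcal S'}\langle x,S\rangle\Big]\ge1-\delta-\frac{3KT_0}{T}.$$

Cousins et al. observe that the size of their validation sample need not grow with the venue. By Proposition 5, a certificate based on $T_0$ independent validation bids is matched, with probability at least $0.9-\delta$, by $30T_0$ bids per review.

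## 4 Completable Instances

The lower bound of Theorem 4 uses conflicts to force all-or-nothing decisions along long alternating paths. In a completable instance such paths can be cut, and the rate improves.

**Theorem 6 (Completable Instances).** *There is an absolute constant $C$ such that, on every completable instance and for every $t\ge2$,*
$$\mathbb EZ\ge V-\frac{CK}{t\log t}.$$
*For every $t\ge1$ and $\xi<1/4$, there are a conflict-free instance with unit demands and loads and a choice of $D,\hat S,S^*$ with $\mathbb EZ\le V-K/(32t\lceil\log_2 16t\rceil)$.*

The theorem rests on a statement about matchings alone. For $w\in[0,1]^E$, let $\nu_w(G)$ be the largest weight of a partial assignment contained in $G$.

**Theorem 7 (Oversampling a Fractional Assignment).** *Let $z$ be a fractional partial assignment, $w\in[0,1]^E$, and $t\ge 2$. If $G$ contains each $e$ independently with probability at least $1-e^{-tz_e}$, then*
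$$\mathbb E\,\nu_w(G)\ge\langle z,w\rangle-\frac{CK}{t\log t}.$$
*The order of the error term is optimal.*

We split the sample into two batches, each with oversampling factor $\tau=t/2$. The first moves almost all of $z$ onto sampled pairs without losing any weight.

**Lemma 8 (First Batch).** *Let $G_1$ contain each $e$ independently with probability $1-e^{-\tau z_e}$. There is a fractional partial assignment $z'$, depending on $G_1$, such that $\langle z',w\rangle\ge\langle z,w\rangle$, $z'_e\le z_e$ for $e\notin G_1$, and $\mathbb E\sum_{e\notin G_1}z'_e\le4K/\tau$.*

Discarding the remaining unsampled mass would give the rate $1/t$ again. The second batch reduces that loss by a factor of order $\log\tau$.

**Lemma 9 (Second Batch).** *Fix a set $G_1$ and a fractional partial assignment $z'$, and put $\mu=\sum_{e\notin G_1}z'_e$. Let $\tau\ge256$, and let $G_2$ contain each $e\notin G_1$ independently with probability at least $1-e^{-\tau z'_e}$. Then*
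$$\mathbb E\,\nu_w(G_1\cup G_2)\ge\langle z',w\rangle-O\Big(\frac{\mu+K/\tau}{\log\tau}\Big).$$

To prove this, we cut the difference between $z'$ and the best partial assignment in $G_1$ into pieces with $O(\log\tau)$ unsampled pairs each. A piece that appears in $G_2$ is given extra flow to compensate for those that do not. Individual pairs may have arbitrarily small sampling probabilities, so the decomposition must be chosen with care. We generate it from a stationary random walk, which spreads flow over the pieces roughly as the sample does.

## 5 Uniform Bids in Large Venues

Under uniform sampling, the vector $z$ of Lemma 2 has vanishing entries, and we obtain an exact answer. Fix integers $k,u\ge1$. Let $G_n$ be the random bipartite graph with $n$ papers of demand $k$, with $m\sim nk/u$ reviewers of load $u$, and with edge probability $tk/m$. Define
$$\rho_{k,u}(t)=\lim_{n\to\infty}\frac{\mathbb E\,\nu_{\mathbf 1}(G_n)}{nk}.$$
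Appendix D shows that this limit exists. By the theorem of Karp and Sipser [13] and the locality of matching density [2],
$$\rho_{1,1}(t)=2-a-b-tab,$$
where $a$ is the least root of $a=\exp(-te^{-ta})$ and $b=e^{-ta}$. Thus $\rho_{1,1}(1)\approx0.544$, $\rho_{1,1}(2)\approx0.784$, and $1-\rho_{1,1}(t)\sim e^{-t}$ as $t\to\infty$.

**Theorem 10 (Exact Ratio under Uniform Sampling).** *Fix $k,u$, $t>0$ and $\xi\in(0,1)$. Consider completable instances with all demands $k$, all loads $u$, and $D$ uniform on $E$.*

1. *As $n\to\infty$, $\mathbb EZ\ge(\rho_{k,u}(t)-o(1))V$, uniformly over instances, predictions and true affinities.*
2. *For every $\varepsilon>0$ and all large $n$, there is a distribution over conflict-free inputs of this kind, with $V>0$, on which $\mathbb EZ\le(\rho_{k,u}(t)+\varepsilon)\mathbb EV$. On this distribution, every assignment rule that sees only the bids has expected true welfare at most $(\rho_{k,u}(t)+\xi+\varepsilon)\mathbb EV$.*

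So in this setting, no other use of the bids alone improves on the worst-case ratio of zero-filling by more than $\xi$.

## 6 Conclusion

An average-error guarantee of $\xi$ certifies little more than a constant multiple of $1/\xi$ random bids per review would. The speed at which the remaining gap closes depends on the conflicts and on the sampling distribution. We have not optimized the constant $C$, and the value given by our proof is large. Adaptive solicitation and noisy bids remain open.

## A Proofs for Sections 2 and 3

**Proof of Lemma 2.** Fix $y\in[0,1]^E$ and put $h=\sum_eD_e(S^*_e-y_e)_+$. The map $s\mapsto(\hat S_e-s)_+^2$ is nonincreasing and $2$-Lipschitz on $[0,1]$. Hence $S'=\min(\hat S,y)$ satisfies
$$\sum_eD_e(\hat S_e-S'_e)^2\le\sum_eD_e(\hat S_e-S^*_e)_+^2+2h\le\xi+2h .$$
Let $\lambda=(1+2h/\xi)^{-1/2}\ge1-h/\xi$. Then $(1-\lambda)\hat S+\lambda S'\in\mathcal S$, so
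$$V\le(1-\lambda)K+\lambda\,\mathrm{OPT}(y)\le\mathrm{OPT}(y)+Kh/\xi .$$
The right side is the maximum of $\langle x,y\rangle+\langle\bar z,S^*-y\rangle$ over $x\in\tilde{\mathcal A}$ and $0\le\bar z\le KD/\xi$. Minimizing over $y$ and applying the minimax theorem gives $x,\bar z$ with
$$V\le\langle\bar z,S^*\rangle-\sum_e(\bar z_e-x_e)_+\le\langle\min(\bar z,x),S^*\rangle .$$
Take $z=\min(\bar z,x)$. ∎

**Proof of Lemma 3.** Let $\pi(G)$ be the lexicographically least optimal dual. Replace $b$ by $b+(\epsilon,\epsilon^2,\dots)$. For small $\epsilon>0$, each $\pi(G)$ is the unique optimal dual of the perturbed $\mathrm{LP}(G)$. By compactness, any set of rows that is tight at a perturbed feasible point is also tight at some unperturbed feasible point. The rank bound therefore persists.

Suppose $e\in G$ violates $\pi(G-e)$. Then $\pi(G)$ is dual feasible for $G-e$ and differs from its unique optimum. So the perturbed value of $G-e$ is strictly below that of $G$, and $e$ is positive in every perturbed optimum for $G$. At a vertex, the positive columns are linearly independent on the tight rows. Thus at most $d$ elements $e\in G$ violate $\pi(G-e)$.

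Let $q_e=1-e^{-\lambda_e}$, and let $v_e$ be the probability that $e$ violates $\pi(G-e)$. This event is independent of whether $e\in G$, so $\sum_eq_ev_e\le d$. Finally, $\Pr[e\in U]=(1-q_e)v_e$ and $\lambda_e(1-q_e)\le q_e$. ∎

**Proof of Theorem 4, first claim.** Give each non-conflicting pair an optional variable of profit $S^*_e$ and a permanent variable of profit $0$. Require the vector of their sums to lie in $\tilde{\mathcal A}$. Then $\mathrm{LP}(G)$ has value $Z$. The paper rows have rank at most $n\le K$. At most $K$ reviewer rows and at most $K$ single-pair upper bounds are tight at once. So Lemma 3 applies with $d=3K$ and $\lambda_e=TD_e$.

Let $y_e=(B^{\mathsf T}\pi(G))_e$, and set $y_e=1$ on conflicts. The permanent variables force $y\ge0$, and duality gives $\mathrm{OPT}(y)\le Z$. The set $U=\{e:y_e<S^*_e\}$ satisfies $\mathbb E\,D(U)\le3K/T$. With $x,z$ from Lemma 2,
$$V\le\langle z,S^*\rangle\le\langle x,y\rangle+\sum_{e\in U}z_e\le Z+\frac K\xi D(U).$$
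Take expectations. ∎

**Proof of Proposition 5.** Condition on $G$, and let $S'=\min(S^*,y)$ with $y$ as above. Run the procedure on $S^*$ and on $S'$ with the same draws and coins. The outputs agree unless a draw lands in $U$. So with probability at least $1-\delta-T_0D(U)$, the output on $S^*$ contains $S'$. Its maximin value is then at most $\mathrm{OPT}(S')\le Z$. Average over $G$. ∎

## B Proofs for Section 4

**Proof of Lemma 8.** For non-conflicting $e$, use an optional variable $x_e$ and a permanent variable $h_e$. Maximize $-\sum_eh_e$ subject to
$$x+h\text{ is a fractional partial assignment},\qquad\langle x+h,w\rangle\ge\langle z,w\rangle,\qquad h\le z .$$
The point $(x,h)=(0,z)$ is always feasible. The rows $h\le z$ contain no optional variable, so Lemma 3 applies with $d=3K+1\le4K$ and $\lambda_e=\tau z_e$.

Let $-\mu_0$ be the value of $\mathrm{LP}(G_1)$. Under $\pi(G_1)$, let $\alpha_e$ be the reduced profit of $x_e$, and let $\beta_e\ge0$ be the multiplier of $h_e\le z_e$. The dual constraint of $h_e$ reads $\alpha_e-\beta_e\le1$. Also $\alpha_e\le0$ outside $U$.

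The point $(x,h)=(z,0)$ is feasible for the full program. It has profit $0$ and slack $z_e$ in the row $h_e\le z_e$. Weighting its constraints by $\pi(G_1)$ gives
$$0\le-\mu_0-\sum_e\beta_ez_e+\sum_e\alpha_ez_e .$$
Hence $\mu_0\le\sum_{e\in U}z_e$, and $\mathbb E\mu_0\le4K/\tau$. Take $z'=x+h$ for an optimum of $\mathrm{LP}(G_1)$. ∎

**Proof of Lemma 9.** The case $\mu=0$ follows from integrality, so assume $\mu>0$. Put
$$\ell=\lfloor\tfrac18\log_2\tau\rfloor\ge1,\qquad\kappa=\tau^{1/4},\qquad\bar\mu=\mu+K/\tau .$$

*Step 1: the residual network.* Add a node $o$. Use arcs $o\to p$, $p\to r$ and $r\to o$ of capacities $k_p$, $1$ and $u_r$, omitting conflicts. Fractional partial assignments are exactly the feasible circulations.

Let $M\subseteq G_1$ attain $\nu_w(G_1)$. Each arc $a$ of its residual network has an integer capacity $c_a\ge1$. The *gain* of a residual arc is $w_e$ if it adds the pair $e$, is $-w_e$ if it removes $e$, and is $0$ if it meets $o$. An arc is *new* if it adds a pair outside $G_1$.

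View $z'-M$ as a residual circulation that uses at most one direction of each arc, and decompose it into simple cycles. A cycle without new arcs has gain at most $0$, by optimality of $M$. Delete these cycles and call the remainder $\Delta$. Then
$$\operatorname{gain}(\Delta)\ge\langle z',w\rangle-w(M),\qquad\Delta_a\le c_a,\qquad\sum_a\Delta_a\le6K,$$
and $\Delta$ sends $z'_e$ along each new arc $e$.

Let $\psi\ge0$ be any vector on the support of $\Delta$ whose new arcs lie in a set $H$. Let $\operatorname{imb}(\psi)$ be the sum over nodes of the absolute net flow. We claim that
$$\nu_w(G_1\cup H)\ge w(M)+\operatorname{gain}(\psi)-\operatorname{imb}(\psi)-2\sum_a(\psi_a-c_a)_+ .\tag{1}$$
To see this, apply $\psi$ to $M$. The degree of a paper or reviewer exceeds its bound by at most its imbalance plus the overflow on its arc to or from $o$. Now clip each pair's value to $[0,1]$. Clipping down loses at most the overflow. Clipping up loses no weight and adds the overflow to two degrees. Finally, remove excess degree at a cost of at most one per unit, and use integrality. This proves (1).

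Cut each cycle of $\Delta$ just before each of its new arcs. This yields *segments*, each running from a paper to a paper and having only its first arc new. Every segment has gain at most $3$. Indeed, its first arc gains at most $1$, and (1) with $H=\emptyset$ bounds the gain of the remaining simple path by $2$.

Let $f_\sigma$ be the flow on segment $\sigma$. The total flow $f_p$ of segments starting at $p$ equals that of segments ending at $p$, and $\sum_pf_p=\mu$.

*Step 2: a Markov chain and a random map.* Give paper $p$ a set of $n_p=\lceil\tau f_p\rceil$ *ports*. Each port $i$ of $p$ has mass $\phi_i=f_p/n_p\le1/\tau$. There are at most $n+\tau\mu\le\tau\bar\mu$ ports.

A random *step* from a port of $p$ chooses a segment $\sigma$ starting at $p$ with probability $f_\sigma/f_p$, and moves to a uniform port of the paper where $\sigma$ ends. The measure $\phi$ is stationary for this chain. A step from the distribution $\phi/\mu$ uses $\sigma$ with probability $f_\sigma/\mu$.

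Let $F$ be a random set of steps in which each port $i$, independently, holds one random step with probability $1-e^{-\tau\phi_i}$ and holds none otherwise. We can couple $F$ with $G_2$ so that all new arcs of $F$ lie in $G_2$. For each port of $p$ and each new arc $e$ leaving $p$, run an independent Poisson process of rate $\tau z'_e/n_p$ for unit time. The pair $e$ has an arrival with probability $1-e^{-\tau z'_e}$, so we may assume that $G_2$ contains every pair with an arrival. Each port that has arrivals takes its first one, say $e$. It then chooses a segment $\sigma$ beginning with $e$ with probability $f_\sigma/z'_e$, and a uniform end port. This gives the law of $F$.

Define the *cost* of a step from $i$ to be $\operatorname{cost}(i)=\log_2(4/(\tau\phi_i))\ge2$. On $(0,1]$ we have $1-e^{-s}\ge s/4$ and $s\log_2(4/s)\le2$. Therefore
$$1-e^{-\tau\phi_i}\ge2^{-\operatorname{cost}(i)},\qquad\sum_i\phi_i\operatorname{cost}(i)\le2\bar\mu .\tag{2}$$

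*Step 3: decomposing the flow.* Run the chain for $\ell$ steps from $\phi/\mu$. Cut the trajectory greedily into consecutive blocks of cost at most $\ell$. A step of cost above $\ell$ forms a block of its own and is deleted.

Any two consecutive blocks together cost more than $\ell$, and the whole trajectory costs at least $\ell$. So the number of blocks is at most $3/\ell$ times the total cost. By (2),
$$\beta:=\frac\mu\ell\,\mathbb E[\text{number of blocks}]\le\frac{6\bar\mu}\ell .$$

Erase loops chronologically from each remaining block, viewed as a walk on ports. This splits the block into closed walks and at most one open walk, which we call *pieces*. (The pairing of loop erasure with a random map follows Wilson [16].) Each piece is a subsequence of the trajectory, has cost at most $\ell$, and starts its steps at distinct ports. We call these its ports.

For a possible piece $\gamma$, let $f_\gamma$ be $\mu/\ell$ times its expected number of occurrences. Let $|\gamma|\le\ell$ be its number of steps, and let $\chi_\gamma(a)\le\ell$ count its uses of the residual arc $a$. By stationarity and the bound on segment gains,
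$$\sum_\gamma f_\gamma\chi_\gamma\le\Delta,\quad\sum_\gamma f_\gamma|\gamma|\le\mu,\quad\sum_{\gamma\text{ open}}f_\gamma\le\beta,\quad\sum_\gamma f_\gamma\operatorname{gain}(\gamma)\ge\operatorname{gain}(\Delta)-3\beta .\tag{3}$$

Let $i(\gamma)$ be the first port of $\gamma$, and let $Q(\gamma)$ be the product of its step probabilities. The steps of $\gamma$ occur at a prescribed increasing sequence of times with probability at most $\phi_{i(\gamma)}Q(\gamma)/\mu$. There are at most $2^\ell$ such sequences, so $f_\gamma\le2^\ell\phi_{i(\gamma)}Q(\gamma)$. Since the ports of $\gamma$ are distinct, (2) gives $\Pr[\gamma\subseteq F]\ge2^{-\ell}Q(\gamma)$. Hence
$$\frac{\kappa f_\gamma}{\Pr[\gamma\subseteq F]}\le\kappa4^\ell\phi_{i(\gamma)}\le\sqrt\tau\,\phi_{i(\gamma)}\le1 .\tag{4}$$

*Step 4: selecting pieces.* Given $F$, *mark* each piece $\gamma\subseteq F$ independently with the probability on the left of (4). Overall, $\gamma$ is marked with probability $\kappa f_\gamma$. *Keep* a marked piece if it shares no port with another marked piece.

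Condition on $\gamma$ being marked. This does not affect $F$ outside the ports of $\gamma$. Suppose another piece in $F$ starts at $i$ and shares a port with $\gamma$. Then $F$ contains a path of fewer than $\ell$ steps, possibly none, from $i$ to a port of $\gamma$, whose steps start at distinct ports outside $\gamma$. A given such path lies in $F$ with probability at most the product of its step probabilities. By stationarity,
$$\sum_i\phi_i\Pr[\text{such a path from }i\text{ lies in }F]\le\ell\sum_{j\text{ a port of }\gamma}\phi_j\le\frac{\ell^2}\tau .$$
At most $\ell$ pieces in $F$ start at any given port. Together with (4), this gives
$$\Pr[\gamma\text{ is not kept}\mid\gamma\text{ is marked}]\le\ell^3/\sqrt\tau .\tag{5}$$

Put $Y=\sum_{\gamma\text{ kept}}\chi_\gamma$ and $\psi=Y/(\kappa(1+2/\ell))$. Since $\operatorname{gain}(\gamma)\le3|\gamma|$, (3) and (5) give
$$\operatorname{gain}(\Delta)-3\beta-\frac{3\mu\ell^3}{\sqrt\tau}\le\frac{\mathbb E\operatorname{gain}(Y)}\kappa\le3\mu .$$
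Closed pieces are balanced, and each open piece has imbalance at most $2$. Consequently
$$\mathbb E\operatorname{gain}(\psi)\ge\operatorname{gain}(\Delta)-3\beta-\frac{3\mu\ell^3}{\sqrt\tau}-\frac{6\mu}\ell,\qquad\mathbb E\operatorname{imb}(\psi)\le2\beta .\tag{6}$$

*Step 5: overflow.* We use the disjoint-occurrence argument of [8, 11]. Kept pieces have disjoint ports, and pieces with pairwise disjoint ports are marked independently. Let $\theta=\ell^{-2}$. Expand
$$e^{\theta Y_a}=\prod_{\gamma\text{ kept}}\big(1+(e^{\theta\chi_\gamma(a)}-1)\big),$$
and enlarge the resulting sum to all port-disjoint families of marked pieces. Taking expectations gives
$$\mathbb Ee^{\theta Y_a}\le\exp\Big(\kappa\sum_\gamma f_\gamma(e^{\theta\chi_\gamma(a)}-1)\Big)\le\exp\big(\theta\kappa(1+1/\ell)\Delta_a\big).$$
The second inequality uses (3) and $\theta\chi_\gamma(a)\le1/\ell$.

For $s\ge0$ we have $(Y_a-s)_+\le\theta^{-1}e^{-\theta s}(e^{\theta Y_a}-1)$. Take $s=\kappa(1+2/\ell)c_a$, and use $e^v-1\le ve^v$, $\Delta_a\le c_a$ and $c_a\ge1$. This yields
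$$\mathbb E(\psi_a-c_a)_+\le\Delta_ae^{-\kappa/\ell^3}.\tag{7}$$

Substituting (6) and (7) into (1), with $H=G_2$, gives
$$\mathbb E\,\nu_w(G_1\cup G_2)\ge\langle z',w\rangle-\frac{36\bar\mu}\ell-\frac{3\mu\ell^3}{\sqrt\tau}-12Ke^{-\tau^{1/4}/\ell^3}.$$
Each of the three error terms is $O(\bar\mu/\log\tau)$. ∎

**Proof of Theorems 6 and 7, first claims.** For $t<512$ the claims are trivial once $C$ is large, since $V$ and $\langle z,w\rangle$ are at most $K$. Otherwise put $\tau=t/2$. Couple $G$ so that it contains independent sets $G_1$ and $G_2$, each of which includes every $e$ independently with probability $1-e^{-\tau z_e}$. Apply Lemma 8, then apply Lemma 9 conditionally on $G_1$, and average. This proves Theorem 7.

For Theorem 6, take $z$ from Lemma 2 and $w=S^*$. Completability gives $Z=\nu_{S^*}(G)$. ∎

## C Lower Bounds for Theorems 4, 6 and 7

Both examples use the following construction. Let $\xi<1/4$ and $S^*\in[0,\frac12]^E$, and let $x\in\tilde{\mathcal A}$ have support smaller than $E$. On the support of $x$, set $D_e=4\xi x_e/K$ and $\hat S_e=S^*_e+\frac12$. Elsewhere set $\hat S_e=S^*_e$, and spread the remaining mass of $D$ evenly.

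The error of $\hat S$ is exactly $\xi$. For $S\in\mathcal S$, Cauchy–Schwarz gives $\langle x,\hat S-S\rangle\le\sqrt K\sqrt{K/4}=K/2$. Therefore
$$V\ge\langle x,S^*\rangle,\qquad TD_e=4tx_e\ \text{ on the support of }x .$$
All demands and loads below equal one.

**Theorem 4.** Join one paper to one reviewer by $L=\lceil8t\rceil$ internally disjoint paths, each with $2j-1$ edges. All other pairs are conflicts. The $j$ odd-numbered edges of each path have affinity $\frac12$, and all other affinities are $0$.

A valid assignment uses the odd edges of one path and the even edges of all the others. Let $x$ be the uniform mixture of these $L$ assignments. Then $V\ge j/2$, and each odd edge is observed with probability at most $4t/L\le\frac12$. By the law of large numbers, $\mathbb EZ\le j/4+o(j)$ as $j\to\infty$. Since $K\le Lj\le9tj$, the gap is at least $K/(45t)$ for large $j$. ∎

**Theorems 6 and 7.** Let $\alpha=1/(8t)$ and $j=\lceil\log_216t\rceil$. Take $n=m$ to be a multiple of $j$, with no conflicts. Partition the papers and reviewers into cycles of length $2j$ whose edges are alternately *light* and *heavy*. Put $x=\alpha$ on light edges and $x=1-\alpha$ on heavy edges. Every cycle edge has affinity $\frac12$, except for one heavy edge per cycle. All remaining affinities are $0$.

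Each cycle contributes $(j-1+\alpha)/2$ to $\langle x,S^*\rangle$. It contributes at most $(j-1)/2$ to $Z$, unless all $j$ of its light edges are observed, in which case it contributes at most $j/2$. That event has probability at most $2^{-j}\le\alpha/2$. The expected gap is thus at least $\alpha/4$ per cycle, or $K/(32tj)$ in total.

The same example, with $z=x$, $w=S^*$ and sampling probabilities $1-e^{-tz_e}$, shows that Theorem 7 is tight. ∎

## D Proof of Theorem 10

**A local rule.** Take a bipartite graph $H$ with capacities $b_v=k$ at papers and $b_v=u$ at reviewers. Put $d_v=\max(b_v,\deg v)$, and fix an integer $J$. Start from $y^1=0$. For $s=1,\dots,J$ and each edge $pr$ of $H$, set
$$X^s_{pr}=\mathbf 1[y^s_p+y^s_r<1],\qquad g^s_v=\sum_{e\ni v}X^s_e-b_v,\qquad y^{s+1}_v=\operatorname{clip}_{[0,1]}\Big(y^s_v+\frac{g^s_v}{d_v\sqrt J}\Big).$$
Weak duality gives $\nu_{\mathbf 1}(H)\le\sum_eX^s_e-\sum_vy^s_vg^s_v$. Since $|g^s_v|\le d_v$, the standard regret bound for projected gradient steps (see [17]) gives
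$$\sum_sy^s_vg^s_v\ge\Big(\sum_sg^s_v\Big)_+-d_v\sqrt J .$$
Let $\bar X$ be the average of the $X^s$. Its total mass, minus its total excess degree, is therefore at least $\nu_{\mathbf 1}(H)-\sum_vd_v/\sqrt J$. Multiply each $\bar X_{pr}$ by $\min(1,b_p/\deg_{\bar X}p,\,b_r/\deg_{\bar X}r)$. The result $X$ is a fractional partial assignment with
$$\nu_{\mathbf 1}(H)-\sum_vd_v/\sqrt J\le\sum_eX_e\le\nu_{\mathbf 1}(H).\tag{8}$$
The value $X_e$ depends only on the isomorphism type of the radius-$(J+2)$ neighborhood of $e$.

Let $\mathcal T$ consist of a root edge with independent Galton–Watson trees at its two ends. In these trees papers have $\mathrm{Poisson}(tk)$ children and reviewers have $\mathrm{Poisson}(tu)$ children. Let $\omega_J$ be the expected value of $X$ on the root edge.

Now suppose that $H$ has independent edges, that all edge probabilities are $o(1)$, and that expected degrees are $tk+o(1)$ at papers and $tu+o(1)$ at reviewers. Condition on any edge $e$ being present and explore outward from it. By Poisson approximation, its neighborhood of any fixed radius converges in total variation to that of $\mathcal T$. Hence, uniformly in $e$,
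$$\mathbb E[X_e\mid e\in H]=\omega_J+o(1).\tag{9}$$
Applying (8) and (9) to $G_n$ gives $\mathbb E\nu_{\mathbf 1}(G_n)/(nk)=t\omega_J+O(J^{-1/2})+o(1)$. So $\rho_{k,u}(t)$ exists and equals $\lim_Jt\omega_J$.

**Part 1.** Take $z$ from Lemma 2. Since $m\ge nk/u$, its entries are at most $k/(\xi m)=o(1)$.

Add many dummy papers and reviewers, so that total demand equals total load. Spread the unused capacity of each real vertex evenly over the dummies on the other side, and fill the block of dummy pairs uniformly. This extends $z$ to a vector with entries $o(1)$ and degrees exactly $k$ and $u$.

Let $H$ contain each pair independently with probability $1-e^{-tz_e}$, coupled so that its real pairs lie in $G$. Restrict $X$ to the real pairs. Integrality, completability and (9) give
$$\mathbb EZ\ge\sum_{e\in E}S^*_e(1-e^{-tz_e})(\omega_J-o(1))=(t\omega_J-o(1))\langle z,S^*\rangle .$$
Let $J\to\infty$ and use $\langle z,S^*\rangle\ge V$.

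**Part 2.** Take $m=\lceil nk/u\rceil+k$ and no conflicts, so that the instance is completable. Fix $\zeta\in(\xi,1)$, put $s_0=1-\sqrt{\xi/\zeta}$, and fix $s\in(s_0,1)$. Let $\Gamma$ contain each pair independently with probability $\zeta$. Set $\hat S=\mathbf 1_\Gamma$ and $S^*=s\mathbf 1_\Gamma$.

With probability $1-o(1)$, all degrees in $\Gamma$ are within a factor $1\pm o(1)$ of their means. On this event $S^*\in\mathcal S$, because $(1-s)^2\zeta<\xi$. Moreover, $(1-o(1))\frac{k}{\zeta m}\mathbf 1_\Gamma$ is a fractional partial assignment, so it is dominated by a point of $\tilde{\mathcal A}$. By Cauchy–Schwarz, every $S\in\mathcal S$ has $\sum_{e\in\Gamma}S_e\ge|\Gamma|-\sqrt{|\Gamma|\xi nm}$. Hence $V\ge(s_0-o(1))K$.

Our input distribution is conditioned on this event. The conditioning changes expected welfare by $o(K)$, so we may ignore it in the following upper bounds.

The graph $G\cap\Gamma$ has independent edges of probability at most $(\zeta/\xi)tk/m$. Retaining each edge with probability $\xi/\zeta$ retains that fraction of an optimal partial assignment in expectation. Thus
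$$\mathbb EZ=s\,\mathbb E\,\nu_{\mathbf 1}(G\cap\Gamma)\le s\frac\zeta\xi\big(\rho_{k,u}(t)+o(1)\big)K .$$
Given the bids, each unobserved pair has expected affinity $s\zeta$. So any rule that sees only the bids has expected true welfare at most $\mathbb EZ+s\zeta K$. Choosing $\zeta$ close to $\xi$, and then $s/s_0$ close to $1$, proves both claims. ∎
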